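\documentclass[a4paper]{amsart}
\usepackage{amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Few PSD constraints force the hyperbolic relaxation]
{Polynomially Many $k\times k$ PSD Constraints Force the Hyperbolic Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
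Blekherman, Dey, Shu and Sun showed that if all $\binom nk$ principal $k\times k$ submatrices of a symmetric matrix are positive semidefinite (PSD), then its eigenvalues lie in the hyperbolicity cone $H(e_k^n)$. We ask how many $k\times k$ constraints this conclusion needs, for $2\le k\le n$. None of the principal submatrices can be omitted. However, there are $O(n^2k\log k)$ subspaces of $\R^n$, each of dimension $k$, on which positive semidefiniteness forces the same conclusion, with no error term. With subspaces of $\C^n$, $O(n^2\log k)$ suffice. Conversely, a system of $k\times k$ linear matrix inequalities in the matrix entries that is valid on the PSD cone and forces this conclusion has at least $(n-k+2)^2/8$ members. Thus the optimal number of real subspaces is $\Theta(n^2)$ for each fixed $k$, and the optimal number of complex subspaces is determined up to a factor $O(\log k)$ when $k/n$ is bounded away from $1$. The construction is random and rests on the following inequality. A Hermitian matrix whose eigenvalues lie outside $H(e_k^n)$ fails to be PSD on at least a $1/e$ fraction of all complex $k$-dimensional subspaces, and $1/e$ is best possible. For real matrices and real subspaces we prove that the fraction is $\Omega(1/k)$.
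\end{abstract}

\maketitle

\section{Introduction}

\subsection{Local positivity and eigenvalues}

A standard way to relax a large positive semidefinite (PSD) constraint is to replace it by many small ones. The basic example is the cone $\cS^{n,k}$ of \emph{$k$-locally PSD} matrices, the real symmetric $n\times n$ matrices whose $k\times k$ principal submatrices are all PSD \cite{BDMS,BDSS}.

Let $e_j$ be the $j$-th elementary symmetric polynomial, let $\lambda(X)$ be the vector of eigenvalues of $X$, and put $c_j(X)=e_j(\lambda(X))$. Since $c_j(X)$ is also the sum of the $j\times j$ principal minors of $X$, we have
\begin{equation}\label{eq:relax}
X\in\cS^{n,k}\quad\Longrightarrow\quad
\lambda(X)\in H(e_k^n):=\{\lambda\in\R^n: e_1(\lambda)\ge0,\dots,e_k(\lambda)\ge0\}.
\end{equation}
This is the \emph{hyperbolic relaxation} of Blekherman, Dey, Shu and Sun \cite{BDSS}. They used the convexity of $H(e_k^n)$ to bound the smallest eigenvalue of a locally PSD matrix sharply, and to bound its distance to the PSD cone. Later work compared the two sides of \eqref{eq:relax}. In particular, the spectra of matrices in $\cS^{n,k}$ form a non-convex set for $2\le k\le n-2$ \cite{Koz,Ace1,Ace2}.

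\subsection{The cost of the hyperbolic relaxation}

We study the hypothesis of \eqref{eq:relax}. It consists of $\binom nk$ constraints, an exponential number when $k$ is proportional to $n$. The last question in \cite[Section 3]{BDSS} asks what can be said when fewer submatrices are constrained. One approach is to replace $c_k$ by a polynomial adapted to the chosen submatrices \cite{BKSSS}. We keep the cone $H(e_k^n)$ and let the subspaces vary.

For a family $\V$ of $k$-dimensional subspaces, let $\cS(\V)$ be the cone of matrices that are PSD on every member of $\V$. The coordinate subspaces give $\cS^{n,k}$. Song and Parrilo \cite{SoP} studied these cones and showed that, for $k=o(n)$, approximating the PSD cone within a constant factor takes exponentially many subspaces. We ask two questions.
\begin{itemize}
\item \emph{How small can $\V$ be if every matrix in $\cS(\V)$ has its eigenvalues in $H(e_k^n)$?}
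\item \emph{If $\lambda(X)\notin H(e_k^n)$, on what fraction of all $k$-dimensional subspaces must $X$ fail to be PSD?}
\end{itemize}
Implication \eqref{eq:relax} gives the bound $\binom nk$ for the first question. Applied in a random orthonormal basis, it gives $\binom nk^{-1}$ for the second. We know of no better earlier bound for the first question. We show that its answer is polynomial in $n$ for all $k$, and quadratic for fixed $k\ge2$. The reason is that the second question has an answer that does not depend on $n$ and, over $\C$, does not depend on $k$ either.

Random restrictions have been used to test positive semidefiniteness, both to general subspaces \cite{NSW} and to coordinate subspaces \cite{BCJ,NV}. Those results assume that the matrix is far from PSD in some norm. Here $X$ may be any matrix that violates one of the inequalities in \eqref{eq:relax}, by an arbitrarily small amount. For $k=1$ the second question concerns the sign of a Gaussian quadratic form, and constant bounds are known \cite{Gru,HLNZ}. The cone $\{X:\lambda(X)\in H(e_k^n)\}$ also has polynomial-size semidefinite representations \cite{SaP}. These use auxiliary variables and blocks whose size is not bounded by $k$.

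\subsection{Notation}

Throughout, $\F$ is $\R$ or $\C$, and $\Herm_n(\F)$ is the real vector space of self-adjoint $n\times n$ matrices over $\F$. We write $\Sym_n=\Herm_n(\R)$. For a subspace $V$, the matrix of the form $v\mapsto v^*Xv$ in an orthonormal basis of $V$ is denoted by $X|_V$. The operator norm is $\|X\|$, and $\vec1$ is the all ones vector.

A standard Gaussian vector in $\F^k$ has independent real, or circular complex, centered Gaussian entries with $\E|g_i|^2=1$. The roots of a real-rooted polynomial $p$ of degree $k$ are $r_1(p)\le\dots\le r_k(p)$. We write $D=d/dt$ and $\Delta(y)=\prod_{i<j}(y_j-y_i)$.

Section~\ref{sec:main} states the results and Section~\ref{sec:open} describes what remains open. Section~\ref{sec:pre} collects standard tools. Sections~\ref{sec:mean}--\ref{sec:upper} prove the upper bounds, and Section~\ref{sec:lower} proves the lower bounds.

\section{Main results}\label{sec:main}

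\subsection{Small families that force the relaxation}

\begin{definition}
A family $\V$ of $k$-dimensional subspaces of $\F^n$ is \emph{sufficient} if every $X\in\Herm_n(\F)$ with $X|_V\succeq0$ for all $V\in\V$ satisfies $\lambda(X)\in H(e_k^n)$. Let $N_\F(n,k)$ be the least size of a sufficient family.
\end{definition}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for $2\le k\le n$. Suppose that
\[
N\ge Cn^2k\log k\quad\text{if }\F=\R,\qquad\qquad N\ge Cn^2\log k\quad\text{if }\F=\C.
\]
Then $N$ independent uniformly random $k$-dimensional subspaces of $\F^n$ form a sufficient family with probability at least $1-e^{-n^2}$.
\end{theorem}

One family works for all matrices at once. For example, at $k=\lfloor n/2\rfloor$ the $2^{n-o(n)}$ principal submatrices are replaced by $O(n^3\log n)$ real constraints, or $O(n^2\log n)$ Hermitian constraints, of the same size. The estimates of \cite{BDSS} carry over with the same constants.

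\begin{corollary}\label{cor:eig}
Let $2\le k\le n$, let $\V$ be sufficient, and let $X\in\Sym_n$ be PSD on every member of $\V$. Then
\[
\lmin(X)\ge-\frac{n-k}{n(k-1)}\Tr X,\qquad
\min_{Y\succeq0}\|X-Y\|_F\le\frac{(n-k)^{3/2}\,\|X\|_F}{\sqrt{(n-k)^2+(n-1)k^2}}.
\]
\end{corollary}

\begin{remark}
For real $X,x,y$ we have $(x+iy)^*X(x+iy)=x^\top Xx+y^\top Xy$. Taking real and imaginary parts of a complex sufficient family therefore gives $O(n^2\log k)$ real subspaces, of dimension at most $2k$, that force $\lambda(X)\in H(e_k^n)$ for $X\in\Sym_n$.
\end{remark}

\subsection{Tightness of the bounds}

The first lower bound allows arbitrary linear matrix inequalities in the entries of $X$, with real or complex coefficients. It also shows that no finite number of smaller blocks is enough.

\begin{theorem}\label{thm:lower}
Let $2\le k\le n$ and $b\le k$, and let $\Phi_1,\dots,\Phi_N:\Sym_n\to\Herm_b(\C)$ be linear maps. Suppose that the cone
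\[
K=\{X\in\Sym_n:\Phi_i(X)\succeq0\text{ for all }i\}
\]
contains all PSD matrices, and that $\lambda(X)\in H(e_k^n)$ for all $X\in K$. Then $b=k$ and $N\ge(n-k+2)^2/8$.
\end{theorem}

Over $\C$, a second argument does better when $k$ is close to $n$.

\begin{proposition}\label{prop:schubert}
For $2\le k<n$ we have $N_\C(n,k)>k(n-k)$.
\end{proposition}

Since $(n-k)^2+k(n-k)=n(n-k)$, these results combine as follows.

\begin{corollary}\label{cor:count}
There is an absolute constant $C'$ such that, for $2\le k\le n$,
\[
\frac{(n-k+2)^2}{8}\le N_\R(n,k)\le C'n^2k\log k,\qquad
\frac{n(n-k)}{9}\le N_\C(n,k)\le C'n^2\log k .
\]
In particular, both numbers are $\Theta(n^2)$ for each fixed $k\ge2$.
\end{corollary}

The proof of \eqref{eq:relax} uses coordinate subspaces and an identity that writes $c_k$ as a sum of determinants. Each of these features alone forces $\binom nk$ constraints.

\begin{proposition}\label{prop:rigid}
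Let $2\le k\le s\le n$, and let $V_1,\dots,V_N$ be $k$-dimensional subspaces of $\F^n$.
\begin{enumerate}
\item If the family is sufficient and each $V_i$ lies in a coordinate subspace of dimension $s$, then $N\ge\binom nk/\binom sk$.
\item If there are real numbers $w_i$ with $c_k(X)=\sum_iw_i\det(X|_{V_i})$ for all $X\in\Herm_n(\F)$, then $N\ge\binom nk$.
\end{enumerate}
\end{proposition}

\subsection{Positivity on a random subspace}

Theorem~\ref{thm:upper} follows by a sampling argument from our answer to the second question.

\begin{theorem}\label{thm:prob}
Let $1\le k\le n$, let $X\in\Herm_n(\F)$ satisfy $\lambda(X)\notin H(e_k^n)$, and let $V$ be a uniformly random $k$-dimensional subspace of $\F^n$. Then
\[
\Pr\big[X|_V\not\succeq0\big]\ \ge\
\begin{cases}
1/e&\text{if }\F=\C,\\
10^{-6}/k&\text{if }\F=\R.
\end{cases}
\]
For each $k$, the constant $1/e$ is the largest one that is valid for all $n$.
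\end{theorem}

So a Hermitian matrix that is PSD on $64\%$ of all complex $k$-dimensional subspaces already satisfies $c_1(X)\ge0,\dots,c_k(X)\ge0$. Both cases of the theorem rest on a comparison between the expected smallest eigenvalue and the smallest root of the expected characteristic polynomial.

\begin{theorem}\label{thm:mean}
Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\F^k$, and let $\lambda_1,\dots,\lambda_n$ be real numbers of any signs. Then
\[
\E\,\lmin\Big(\sum_{i=1}^n\lambda_ig_ig_i^*\Big)\ \le\ r_1\Big(\prod_{i=1}^n(1-\lambda_iD)\,t^k\Big).
\]
\end{theorem}

The operators $1-\lambda D$, and the idea of following one root through a sequence of rank-one updates, come from the interlacing method of Marcus, Spielman and Srivastava \cite{MSS2,MSS3}. That method finds one outcome on the desired side of the root. We combine it with the FKG inequality to control the average outcome.

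\section{Conclusions and open questions}\label{sec:open}

For fixed $k\ge2$, the hyperbolic relaxation costs $\Theta(n^2)$ constraints of size $k$, compared with $\Theta(n^k)$ for principal submatrices. For growing $k$ with $k/n$ bounded away from $1$, our bounds differ by a factor $O(\log k)$ over $\C$ and $O(k\log k)$ over $\R$.

We expect that the real case of Theorem~\ref{thm:prob} holds with an absolute constant, but we have not proved this. It would give $N_\R(n,k)=O(n^2\log k)$. The complex proof does not transfer, because the density in Lemma~\ref{lem:density} is not log-concave over $\R$. We also do not know whether the factor $\log k$ is needed, or the order of $N_\F(n,k)$ throughout the range $n-k=o(n)$.

Finally, our subspaces are random and dense, and we make no claim about running times. Proposition~\ref{prop:rigid} shows that some density is unavoidable. Is there an explicit sufficient family of polynomial size for every $k$?

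\section{Preliminaries}\label{sec:pre}

\subsection{Probability and counting}

We use three classical theorems. The symbols $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

\begin{theorem}[FKG inequality, see \cite{KR}]\label{thm:fkg}
Let $y$ have a density $\rho$ on a product of intervals, with $\rho(y\vee y')\rho(y\wedge y')\ge\rho(y)\rho(y')$ for all $y,y'$. If $f$ and $h$ are square-integrable and nondecreasing in each coordinate, then $\E[fh]\ge\E f\,\E h$.
\end{theorem}

\begin{theorem}[Pr\'ekopa \cite{Pre}, Gr\"unbaum \cite{Gru}; see also \cite{LV}]\label{thm:grunbaum}
If $Z$ is a coordinate of a random vector with a log-concave density, then $\Pr[Z\le\E Z]\ge1/e$.
\end{theorem}

\begin{theorem}[Warren \cite{War}, in the form of \cite{GJ}]\label{thm:warren}
For $m\ge d$, a list of $m$ real polynomials of degree at most $k$ in $d$ variables takes at most $(8ekm/d)^d$ sign vectors in $\{-,0,+\}^m$.
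\end{theorem}

For the real case we also need two routine Gaussian estimates.

\begin{lemma}\label{lem:conc}
Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\R^k$, let $b\in\R^n$, and let $u\ge k$. With probability at least $1-e^{-u}$,
\[
\Big\|\sum_ib_i(g_ig_i^\top-I)\Big\|\le8\|b\|_2\sqrt u+16\|b\|_\infty u .
\]
\end{lemma}

\begin{proof}
Call the matrix $M$. A standard normal variable $h$ satisfies $\log\E e^{s(h^2-1)}\le s^2/(1-2|s|)$ for $|s|<1/2$. For a fixed unit vector $x$, the sub-gamma tail bound \cite[Section 2.4]{BLM} then gives
\[
\Pr\big[|x^\top Mx|>2\|b\|_2\sqrt v+2\|b\|_\infty v\big]\le2e^{-v}.
\]
The unit sphere has a $1/4$-net of size at most $9^k$, and $\|M\|$ is at most twice the maximum of $|x^\top Mx|$ over this net. Take $v=4u$ and use $2\cdot9^k\le e^{3u}$.
\end{proof}

\begin{lemma}\label{lem:tv}
Change the variances of independent standard normal variables from $1$ to $1-\delta_j$, where $|\delta_j|\le1/2$. Then the probability of any event changes by at most $\|\delta\|_2/2$.
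\end{lemma}

\begin{proof}
The relative entropy of the new law with respect to the old one is $\frac12\sum_j(-\delta_j-\log(1-\delta_j))\le\frac12\|\delta\|_2^2$. Apply Pinsker's inequality.
\end{proof}

\subsection{Linear algebra}

The first fact is Finsler's lemma, which follows by taking a Schur complement.

\begin{lemma}\label{lem:finsler}
If $A\succeq0$ and the self-adjoint matrix $B$ is positive definite on $\ker A$, then $tA+B\succ0$ for all large $t$.
\end{lemma}

Next we need the law of the eigenvalues after a Gaussian rank-one update. This is a known formula of Dixon--Anderson type, see \cite{FR}. We include the computation.

Let $A\in\Herm_k(\F)$ have eigenvalues $x_1<\dots<x_k$ and characteristic polynomial $p(t)=\prod_i(t-x_i)$, and let $\alpha\ne0$. With $x_0=-\infty$ and $x_{k+1}=\infty$, define the open box
\[
\mathcal B=\prod_{i=1}^k(x_i,x_{i+1})\ \text{ if }\alpha>0,\qquad
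\mathcal B=\prod_{i=1}^k(x_{i-1},x_i)\ \text{ if }\alpha<0.
\]
Put $\theta=1/2$ if $\F=\R$ and $\theta=1$ if $\F=\C$.

\begin{lemma}\label{lem:density}
Let $g$ be a standard Gaussian vector in $\F^k$. The ordered eigenvalues $y$ of $A+\alpha gg^*$ lie in $\mathcal B$ almost surely, and have density
\begin{equation}\label{eq:density}
C_{\alpha,k,\theta}\;\frac{\Delta(y)}{\Delta(x)^{2\theta-1}}\prod_{j=1}^k|p(y_j)|^{\theta-1}e^{-\theta(y_j-x_j)/\alpha}.
\end{equation}
The expected characteristic polynomial is $(1-\alpha D)p$, and its vector of roots lies in $\mathcal B$.
\end{lemma}

\begin{proof}
By invariance we may take $A=\diag(x)$. The characteristic polynomial of $A+\alpha gg^*$ is
\begin{equation}\label{eq:secular}
q(t)=p(t)\Big(1-\alpha\sum_i\frac{w_i}{t-x_i}\Big),\qquad w_i=|g_i|^2.
\end{equation}
The $w_i$ are independent, with mean $1$ and density proportional to $w^{\theta-1}e^{-\theta w}$.

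Every monic real polynomial $q$ of degree $k$ has the form \eqref{eq:secular} for a unique $w\in\R^k$, namely $w_i=-q(x_i)/(\alpha p'(x_i))$. The signs of $p'(x_i)$ alternate, so all $w_i$ are positive exactly when $q$ has one root in each interval defining $\mathcal B$. Thus $y\mapsto w$ is a bijection from $\mathcal B$ to $(0,\infty)^k$. The point $w=\vec1$ gives $\E q=(1-\alpha D)p$, which proves the last assertion.

The map from $y$ to the coefficients of $q$ has absolute Jacobian $\Delta(y)$, and the map from the coefficients to the values $q(x_i)$ has absolute Jacobian $\Delta(x)$. Since $\prod_i|p'(x_i)|=\Delta(x)^2$, the map $y\mapsto w$ has absolute Jacobian $|\alpha|^{-k}\Delta(y)/\Delta(x)$. Moreover
\[
\prod_iw_i=|\alpha|^{-k}\Delta(x)^{-2}\prod_j|p(y_j)|,\qquad \alpha\sum_iw_i=\sum_j(y_j-x_j).
\]
Changing variables gives \eqref{eq:density}.
\end{proof}

\begin{lemma}\label{lem:order}
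Let $T$ be a product of operators $1-\alpha D$ with $\alpha\in\R$, and let $p,q$ be monic real-rooted polynomials of degree $k$.
\begin{enumerate}
\item $Tp$ is monic and real-rooted. If the roots of $p$ are simple, so are those of $Tp$.
\item Let $s\in\{0,1\}$. If $r_i(p)\le r_{i+s}(q)$ for all $i\le k-s$, then $r_i(Tp)\le r_{i+s}(Tq)$ for all $i\le k-s$.
\end{enumerate}
\end{lemma}

\begin{proof}
It is enough to treat $T=1-\alpha D$ with $\alpha\neq0$. Let $A$ be a diagonal matrix listing the roots of $p$ in any order. The identity \eqref{eq:secular} does not need simple roots, and it shows that $Tp$ is the characteristic polynomial of $A+\alpha\vec1\vec1^\top$. Together with Lemma~\ref{lem:density}, this gives (1).

For (2), list the roots of $p$ increasingly in $A$, and let $B$ be diagonal with $B_{ii}=r_{i+s}(q)$, the index being read modulo $k$. Then $A+\alpha\vec1\vec1^\top\preceq B+\alpha\vec1\vec1^\top$ on a subspace of codimension $s$. The Courant--Fischer theorem gives the claim.
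\end{proof}

\section{Proof of Theorem~\ref{thm:mean}}\label{sec:mean}

We may discard the zero coefficients. We prove by induction on $n$ that, for every $A\in\Herm_k(\F)$ with simple eigenvalues and characteristic polynomial $p$,
\begin{equation}\label{eq:induct}
\E\,\lmin\Big(A+\sum_{i=1}^n\lambda_ig_ig_i^*\Big)\le r_1\Big(\prod_{i=1}^n(1-\lambda_iD)\,p\Big).
\end{equation}
Both sides are continuous in $A$, so letting $A\to0$ will prove the theorem. For $n=0$ the two sides are equal.

Let $n\ge1$ and put $T=\prod_{i\ge2}(1-\lambda_iD)$. Let $\mathcal B$ be the box of Lemma~\ref{lem:density} for $\alpha=\lambda_1$, and let $y\in\mathcal B$ be the vector of eigenvalues of $A+\lambda_1g_1g_1^*$. Write $q_y(t)=\prod_j(t-y_j)$. By that lemma,
\[
\E q_y=(1-\lambda_1D)p=q_{\bar y}\qquad\text{for some }\bar y\in\mathcal B.
\]
The right side of \eqref{eq:induct} is $r:=r_1(Tq_{\bar y})$. Conditioning on $g_1$ and using the inductive hypothesis, we see that the left side is at most $\E\,r_1(Tq_y)$. Define two functions on $\mathcal B$ by
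\[
f(y)=r_1(Tq_y)-r,\qquad h(y)=\prod_{j=2}^k\big(r_j(Tq_y)-r\big),
\]
where $h=1$ if $k=1$. We must show that $\E f\le0$. We use four facts.

\emph{(i) $\E[fh]=0$.} Indeed $f(y)h(y)=(-1)^k(Tq_y)(r)$, and by linearity $\E(Tq_y)(r)=(Tq_{\bar y})(r)=0$.

\emph{(ii) Each factor of $h$ is nonnegative, and $\E h>0$.} Since $y$ and $\bar y$ both lie in $\mathcal B$, we have $\bar y_i<y_{i+1}$ for $i<k$. Lemma~\ref{lem:order} with $s=1$ gives $r\le r_2(Tq_y)$. The roots of $Tq_{\bar y}$ are simple, so $h(\bar y)>0$. Hence $h$ is positive on a neighborhood of $\bar y$, which has positive probability.

\emph{(iii) Both $f$ and $h$ are nondecreasing and square-integrable.} Each $r_j(Tq_y)$ is nondecreasing in $y$, by Lemma~\ref{lem:order} with $s=0$. By (ii), so is the product $h$. Each operator $1-\lambda_iD$ moves the roots by at most $\|\lambda_i\vec1\vec1^\top\|=k|\lambda_i|$. Thus $f$ and $h$ grow at most polynomially in $y$, and $y$ has finite moments of all orders.

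\emph{(iv) The density \eqref{eq:density} satisfies the hypothesis of Theorem~\ref{thm:fkg}.} Factors that depend on one coordinate satisfy it with equality. Each remaining factor $y_j-y_i$, with $i<j$, is positive on $\mathcal B$ and satisfies it because
\[
\frac{\partial^2}{\partial y_i\,\partial y_j}\log(y_j-y_i)=\frac1{(y_j-y_i)^2}>0.
\]

Theorem~\ref{thm:fkg} now gives $0=\E[fh]\ge\E f\,\E h$. Since $\E h>0$, we conclude that $\E f\le0$.\qed

\section{Proof of Theorem~\ref{thm:prob}}\label{sec:prob}

\subsection{Proof roadmap}

Write $\lambda=\lambda(X)$. The column span of an $n\times k$ standard Gaussian matrix $G$ is a uniformly random subspace, and $X$ is PSD on it exactly when $G^*XG\succeq0$. By invariance, $G^*XG$ has the same law as
\[
Y=\sum_{i=1}^n\lambda_ig_ig_i^*.
\]
Put $\nu=\lmin(Y)$. We need a lower bound on $\Pr[\nu<0]$.

The polynomial in Theorem~\ref{thm:mean} equals
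\[
\sum_{j=0}^k(-1)^j\frac{k!}{(k-j)!}\,e_j(\lambda)\,t^{k-j}.
\]
If all its roots were nonnegative, then $e_1(\lambda),\dots,e_k(\lambda)$ would be nonnegative. As $\lambda\notin H(e_k^n)$, it has a negative root, and Theorem~\ref{thm:mean} gives
\begin{equation}\label{eq:negmean}
\E\nu<0 .
\end{equation}
It remains to exclude the possibility that \eqref{eq:negmean} is caused only by rare, very negative values of $\nu$. Over $\C$ we do this by log-concavity. Over $\R$ we estimate the positive and negative parts of $\nu$ separately.

\subsection{The complex case}

Here the successive spectra have a log-concave joint density. This is an analogue of Baryshnikov's description of the spectra of corners of an invariant matrix \cite{Bar}. Log-concavity of extreme eigenvalues in classical ensembles was studied in \cite{BK}.

Discard the zero coefficients, so that $\lambda_1,\dots,\lambda_m$ remain. Choose $A\in\Herm_k(\C)$ with simple eigenvalues and $2\|A\|<|\E\nu|$. Let $y^{(j)}$ be the ordered spectrum of $A+\sum_{i\le j}\lambda_ig_ig_i^*$. By Lemma~\ref{lem:density} with $\theta=1$, these spectra form a Markov chain whose transition densities are constant multiples of
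\[
\frac{\Delta(y^{(j)})}{\Delta(y^{(j-1)})}\exp\Big(-\frac1{\lambda_j}\sum_{a=1}^k\big(y^{(j)}_a-y^{(j-1)}_a\big)\Big).
\]
The ratios telescope. The joint density of $(y^{(1)},\dots,y^{(m)})$ is therefore $\Delta(y^{(m)})$ times the exponential of an affine function, on the convex polyhedron defined by the interlacing inequalities. On this polyhedron $\Delta(y^{(m)})$ is a product of positive linear functions, so the density is log-concave.

Theorem~\ref{thm:grunbaum}, applied to $\nu_A=y_1^{(m)}$, gives $\Pr[\nu_A\le\E\nu_A]\ge1/e$. Since $|\nu_A-\nu|\le\|A\|$, on this event we have $\nu\le\E\nu+2\|A\|<0$. This proves the bound.

To see that it is sharp, let $n=k+m$ and
\[
X=tI_{k-1}\oplus X_0,\qquad X_0=(-1)\oplus\tfrac1{m+1}I_m .
\]
The polynomial $t\mapsto c_k(X)$ has leading term $t^{k-1}\Tr X_0$, so it is negative for large $t$. Correspondingly $Y=tW+Y_0$, where $W\succeq0$ has rank $k-1$ and is independent of $Y_0$. Let $v$ be a unit vector spanning $\ker W$. By Lemma~\ref{lem:finsler}, if $v^*Y_0v>0$ then $Y\succ0$ for all large $t$. Hence, with independent exponential variables $w_0,\dots,w_m$ of mean $1$,
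\[
\limsup_{t\to\infty}\Pr[\nu<0]\le\Pr\Big[w_0\ge\frac{w_1+\dots+w_m}{m+1}\Big]=\Big(1+\frac1{m+1}\Big)^{-m}.
\]
The right side tends to $1/e$ as $m\to\infty$.

\subsection{The real case}

Let $\eta=\Pr[\nu<0]$ and $\nu_\pm=\max(\pm\nu,0)$. We may assume that $\eta<1/24$.

We first choose a scale. Since $\lambda\notin H(e_k^n)$, we have $\min_i\lambda_i<0$. For $\ell\ge|\min_i\lambda_i|$, put $a_i=\min(\lambda_i/\ell,1)\in[-1,1]$ and consider the conditions
\begin{equation}\label{eq:scale}
\sum_ia_i^2\le400k,\qquad\sum_ia_i\ge-400k .
\end{equation}
They are closed conditions on $\ell$ and hold for large $\ell$. Take the least $\ell\ge|\min_i\lambda_i|$ that satisfies them, and rescale $\lambda$ so that $\ell=1$. Now $a_i=\min(\lambda_i,1)$. By minimality, either equality holds in one of the conditions \eqref{eq:scale}, or $\min_i\lambda_i=-1$.

\begin{lemma}\label{lem:neg}
With this normalization, $\E\nu_-\le5760k\eta+1/24$.
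\end{lemma}

\begin{proof}
We have $Y\succeq\sum_ia_ig_ig_i^\top$. For $u\ge k$, Lemma~\ref{lem:conc} and \eqref{eq:scale} show that, with probability at least $1-e^{-u}$,
\[
\nu\ge-400k-160\sqrt{ku}-16u\ge-576u.
\]
Use this for $u\ge10k$, and use $\Pr[\nu_->0]=\eta$ for smaller $u$. We obtain
\[
\E\nu_-=576\int_0^\infty\Pr[\nu_->576u]\,du\le576\,(10k\eta+e^{-10k}).
\]
Finally, $576e^{-10}<1/24$.
\end{proof}

The next lemma says that if $Y$ is usually PSD, then it is often PSD with a definite margin.

\begin{lemma}\label{lem:pos}
With this normalization and $\eta<1/24$, we have $\Pr[\nu\ge1/4]\ge1/3$.
\end{lemma}

\begin{proof}
\emph{Case 1: equality holds in one of the conditions \eqref{eq:scale}.}
Put $\varepsilon=1/(80k)$ and $W=\sum_i\lambda_ia_ig_ig_i^\top$. The matrix $Y-\varepsilon W$ is obtained from $Y$ by changing the variance of each of the $k$ entries of $g_i$ to $1-\varepsilon a_i$. The squares of these changes sum to $k\varepsilon^2\sum_ia_i^2\le1/16$. By Lemma~\ref{lem:tv}, the event $\mathcal E=\{Y\succeq\varepsilon W\}$ has probability at least $1-\eta-1/8$.

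Checking the cases $\lambda_i\le1$ and $\lambda_i>1$ separately, we find
\[
\lambda_ia_i\ge a_i^2,\qquad \lambda_ia_i=\lambda_i+(a_i^2-a_i).
\]
The first relation gives $W\succeq\sum_ia_i^2g_ig_i^\top\succeq0$, so $Y\succeq0$ on $\mathcal E$. The second then gives $W\succeq\sum_i(a_i^2-a_i)g_ig_i^\top$ on $\mathcal E$.

If $\sum_ia_i^2=400k$, set $b_i=a_i^2$. Otherwise $\sum_ia_i=-400k$, and we set $b_i=a_i^2-a_i$. In both cases $Y\succeq\varepsilon\sum_ib_ig_ig_i^\top$ on $\mathcal E$. Also $|b_i|\le2|a_i|$, and
\[
\sum_ib_i\ge400k,\qquad\|b\|_2\le40\sqrt k,\qquad\|b\|_\infty\le2 .
\]
By Lemma~\ref{lem:conc} with $u=k$, we have $\sum_ib_ig_ig_i^\top\succeq(400-320-32)kI$ with probability at least $1-1/e$. So $\nu\ge48k\varepsilon=3/5$ with probability at least $1-\frac1{24}-\frac18-\frac1e>\frac13$.

\emph{Case 2: some $\lambda_i$ equals $-1$.}
Write $Y=Z-gg^\top$, with $g$ standard Gaussian and independent of $Z$. By Markov's inequality, $\Pr[\nu<0\mid Z]<1/12$ holds with probability at least $1-12\eta>1/2$. Fix such a $Z$. All probabilities below are conditional on it.

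We have $Z\succ0$, since otherwise $\nu<0$ almost surely. Let $\gamma_1,\dots,\gamma_k$ be the eigenvalues of $Z^{-1}$, and let $h_1,\dots,h_k$ be the coordinates of $g$ in a corresponding orthonormal eigenbasis. Then $Y\succeq0$ exactly when $Q=\sum_j\gamma_jh_j^2\le1$. Thus $\Pr[Q>1]<1/12$. On the other hand $\E Q^2\le3(\E Q)^2$, so the Paley--Zygmund inequality gives $\Pr[Q>\frac12\E Q]\ge1/12$. It follows that $\sum_j\gamma_j=\E Q<2$.

In particular $Z-\frac14I\succ0$, and
\[
\nu\ge\frac14\quad\Longleftrightarrow\quad\sum_j\frac{\gamma_j}{1-\gamma_j/4}\,h_j^2\le1 .
\]
If $h_j$ had variance $1-\gamma_j/4$, the event on the right would have probability $\Pr[Q\le1]>11/12$. Since $\|\gamma/4\|_2\le1/2$, Lemma~\ref{lem:tv} shows that its actual probability is at least $\frac{11}{12}-\frac14=\frac23$. Averaging over $Z$ proves the lemma.
\end{proof}

Combining \eqref{eq:negmean} with the two lemmas gives
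\[
\frac1{12}\le\E\nu_+<\E\nu_-\le5760k\eta+\frac1{24}.
\]
Hence $\eta>1/(138240k)$, which completes the proof of Theorem~\ref{thm:prob}.\qed

\section{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:eig}}\label{sec:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use the double sampling argument for $\varepsilon$-nets \cite{HW,BEHW}. Let $\eta$ be the lower bound in Theorem~\ref{thm:prob}, write $N=Mn^2/\eta$, and assume $M\ge8$. Call $X\in\Herm_n(\F)$ \emph{bad} if $\lambda(X)\notin H(e_k^n)$, and say that $V$ \emph{rejects} $X$ if $X|_V\not\succeq0$.

Draw independent uniform subspaces $V_1,\dots,V_{2N}$. Let $\mathcal E$ be the event that some bad $X$ is rejected by none of the first $N$ subspaces. Let $\mathcal E'$ be the event that some bad $X$ is rejected by none of the first $N$ and by at least $\eta N/2$ of the last $N$. Both events are semialgebraic, hence measurable.

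Fix $V_1,\dots,V_N$ for which $\mathcal E$ occurs, and fix a witness $X$. By Theorem~\ref{thm:prob}, the number of the last $N$ subspaces that reject $X$ is binomial with mean at least $\eta N\ge8$. By Chebyshev's inequality, it is at least half its mean with probability at least $1/2$. Therefore $\Pr[\mathcal E]\le2\Pr[\mathcal E']$.

Now fix all $2N$ subspaces. The matrix $X|_{V_i}$ is PSD exactly when $c_j(X|_{V_i})\ge0$ for $1\le j\le k$. So the set $R(X)=\{i:V_i\text{ rejects }X\}$ is determined by the signs of $2Nk$ polynomials of degree at most $k$ in $n^2$ real variables, some of which are unused if $\F=\R$. By Theorem~\ref{thm:warren}, there are at most $(16ek^2M/\eta)^{n^2}$ different sets $R(X)$.

For each $i\le N$ independently, swap $V_i$ and $V_{N+i}$ with probability $1/2$. This preserves the joint law of the subspaces. A fixed set of at least $\eta N/2$ indices ends up entirely in the second half with probability at most $2^{-\eta N/2}$. A union bound over the sets $R(X)$ gives
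\[
\Pr[\mathcal E]\le2\Pr[\mathcal E']\le2\Big(\frac{16ek^2M}{\eta}\,2^{-M/2}\Big)^{n^2}.
\]
If $M\ge C_0\log(k/\eta)$ for a large absolute constant $C_0$, then the quantity in parentheses is at most $e^{-2}$, and $\Pr[\mathcal E]\le e^{-n^2}$. Substituting $\eta=1/e$ or $\eta=10^{-6}/k$, and using $k\ge2$, gives the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:eig}}

The eigenvalue bounds in \cite[Section 2.1]{BDSS} are proved there for every $\lambda\in H(e_k^n)$. For the trace and the Euclidean norm they read
\[
\min_i\lambda_i\ge-\frac{n-k}{n(k-1)}\sum_i\lambda_i,\qquad
\min_i\lambda_i\ge-\frac{(n-k)\,\|\lambda\|_2}{\sqrt{(n-k)^2+(n-1)k^2}}.
\]
Both apply to $\lambda(X)$, and the first is the first claim. Since $X$ is PSD on a subspace of dimension $k$, it has at most $n-k$ negative eigenvalues. Its Frobenius distance to the PSD cone is the Euclidean norm of these eigenvalues, which gives the second claim.\qed

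\section{Proofs of the lower bounds}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Each $\Phi_i$ maps PSD matrices to PSD matrices, so $-\|X\|\Phi_i(I)\preceq\Phi_i(X)\preceq\|X\|\Phi_i(I)$. Hence every $\Phi_i(X)$ annihilates $\ker\Phi_i(I)$. After restricting to the range of $\Phi_i(I)$ and discarding zero maps, we may assume that each $\Phi_i(I)$ is positive definite, of size at most $b$.

\begin{lemma}\label{lem:generic}
For each $0\le j\le n$ there is an orthogonal projection $P\in\Sym_n$ of rank $j$ such that $\dim\ker\Phi_i(P)\le\max(b-j,0)$ for all $i$.
\end{lemma}

\begin{proof}
Start with $P=0$, and suppose that $P$ has been found for some $j<n$. For each $i$ with $\ker\Phi_i(P)\ne0$, choose a nonzero vector $v_i$ in this kernel. The quadratic form $u\mapsto v_i^*\Phi_i(uu^\top)v_i$ on $\R^n$ is not identically zero, because its values on an orthonormal basis sum to $v_i^*\Phi_i(I)v_i>0$. Choose a unit vector $u$ outside the range of $P$ at which none of these forms vanishes.

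Let $P'$ be the orthogonal projection onto the span of $u$ and the range of $P$. Since $P'\succeq P$, we have $\ker\Phi_i(P')\subseteq\ker\Phi_i(P)$. Since $P'\succeq uu^\top$, we have $v_i\notin\ker\Phi_i(P')$. So every nonzero kernel has lost a dimension.
\end{proof}

Suppose first that $b<k$, and take $P$ of rank $k-1$ from the lemma. Then all $\Phi_i(P)$ are positive definite, so $X=P-\varepsilon(I-P)$ lies in $K$ for small $\varepsilon>0$. But $c_k(X)=-(n-k+1)\varepsilon+O(\varepsilon^2)$ is negative, a contradiction. Thus $b=k$.

Now take $P$ of rank $k-2$. The kernels $L_i=\ker\Phi_i(P)$ have dimension at most $2$, and $\ker P$ has dimension $m=n-k+2$. Suppose that $N<m^2/8$. The matrices $Z\in\Sym_n$ with $PZ=0$ form a space of dimension $\binom{m+1}2>4N$. Each condition $\Phi_i(Z)|_{L_i}=0$ consists of at most four real linear equations. So some nonzero $Z$ with $PZ=0$ satisfies all of them.

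Changing its sign if necessary, we may assume $\Tr Z\le0$. Then either $c_1(Z)<0$, or $c_1(Z)=0$ and $c_2(Z)=-\frac12\|Z\|_F^2<0$. Fix $a\in\{1,2\}$ with $c_a(Z)<0$. For small $\varepsilon>0$, the matrix $Z'=Z+\varepsilon(I-P)$ still has $c_a(Z')<0$, and
\[
\Phi_i(Z')|_{L_i}=\varepsilon\,\Phi_i(I)|_{L_i}\succ0 .
\]
By Lemma~\ref{lem:finsler}, $X=tP+Z'$ lies in $K$ for all large $t$. Since $PZ'=0$, the polynomial $t\mapsto c_{k-2+a}(X)$ has leading term $t^{k-2}c_a(Z')$. It is therefore negative for large $t$, which contradicts $\lambda(X)\in H(e_k^n)$.\qed

\subsection{Proof of Proposition~\ref{prop:schubert}}

Let $V_1,\dots,V_N\subseteq\C^n$ have dimension $k$, with $N\le k(n-k)$. The subspaces $U$ of dimension $n-k$ form a complex projective variety of dimension $k(n-k)$. In the Pl\"ucker embedding, each condition $U\cap V_i\ne0$ is a hyperplane section. Hence some $U$ satisfies all $N$ conditions.

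The subspaces $U+V_i$ are then proper, so there is a vector $w$ outside all of them. After subtracting its projection onto $U$ and rescaling, we may assume that $w$ is a unit vector orthogonal to $U$. By the choice of $w$, we have $V_i\cap(U+\C w)\subseteq U$ for every $i$.

Let $P_U$ be the orthogonal projection onto $U$, and let $P$ be the one onto $(U+\C w)^\perp$, which has rank $k-1$. Put $Z=P_U-n\,ww^*$. The kernel of $P|_{V_i}$ is $V_i\cap(U+\C w)$, and $Z$ is positive definite on it. By Lemma~\ref{lem:finsler}, $X=tP+Z$ is positive definite on every $V_i$ for large $t$. But $c_k(X)$ has leading term $t^{k-1}\Tr Z=-kt^{k-1}$. So the family is not sufficient.\qed

\subsection{Proof of Proposition~\ref{prop:rigid}}

For (1), let $V_i$ be supported on a set $T_i$ of $s$ coordinates. If $N\binom sk<\binom nk$, then some $k$-set $S$ is contained in no $T_i$. Let $X$ equal $I-\frac1{k-1}\vec1\vec1^\top$ on $S\times S$ and be zero elsewhere. Every principal submatrix of $X$ that omits an index of $S$ is PSD, so $X$ is PSD on every $V_i$. But $c_k(X)=-1/(k-1)<0$.

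For (2), let $\xi_i\in\Lambda^k\F^n$ be the wedge product of an orthonormal basis of $V_i$, and put $B=I-\sum_iw_i\xi_i\xi_i^*$. Let $G$ be any $n\times k$ matrix, and let $\zeta$ be the wedge product of its columns. By the Cauchy--Binet formula, the assumed identity at $X=GG^*$ says that $\zeta^*B\zeta=0$. Thus $B$ is orthogonal to $\zeta\zeta^*$ for every decomposable $\zeta$. But $B$ lies in the real span of these matrices, because the standard basis of $\Lambda^k\F^n$ consists of decomposable vectors. So $B=0$, and comparing ranks gives $N\ge\binom nk$.\qed

\end{document}
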